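# EVERY DATA ATTRIBUTION METHOD IS MALLEABLE AT THE CONCENTRATION SCALE OF ITS DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence scores are used to audit and to price training data. Their malleability under small perturbations has been attributed to attention, to ill-conditioning, and to distance from the neural tangent kernel (NTK) regime. It is shown here that removing these causes cannot eliminate it. For every data distribution, every learner, and every attribution method, the entire influence ranking within each class can be prescribed. Each of the $n$ examples moves by at most twice the separation distance of the distribution at mass about $1/(n\log n)$. Labels are untouched, and the forged collection of examples has exactly the law of a clean one. A converse holds for every distribution, up to the factor two and the logarithm. On the unit sphere in $\mathbb R^d$ the radius is $O(\sqrt{\log n/d})$, and for Gaussian data and a ranking fixed in advance the sharp constant is determined.

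For data with a Gaussian latent representation, a polynomial-time black-box attack drives the usual stability metrics of any method to chance level. Its cost per metric is that of resampling one coordinate of each example. For linearized attention, on arbitrary data, a single reflection reverses influence signs while leaving the trained model exactly unchanged.

## 1 INTRODUCTION

A data attribution method scores each training example by its effect on a model (Koh & Liang, 2017; Park et al., 2023). Decisions about removal and payment are then made from the signs and the order of the scores. Anonymous (2027) introduced *influence malleability*, the readiness of these signs and ranks to change when the training inputs are slightly perturbed. That work measures higher malleability for linearized attention than for ReLU networks, and explains it by an ill-conditioned kernel that stays far from its infinite-width limit.

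This explanation suggests a remedy: widen the network, whiten the data, or use a better estimator. The question for accountability is *whether any choice of model and attribution method makes the ranking resistant to small perturbations, and up to what radius.*

The best radius turns out to be a property of the distribution of a single example. It is essentially attained by a method that ignores the model and sorts examples by their distance to a fixed set. Training, and every other interaction among the examples, adds no robustness. The statement covers exact leave-one-out retraining of an infinitely wide network, where there is no approximation error at all.

### 1.1 Contributions

Theorem 4.1 gives this two-sided law for arbitrary distributions and metrics. It rests on a new transport inequality (Theorem 4.2): however an independent sample is reordered, the result can be coupled to a fresh sample so that *every* position moves little. The constant is sharp for Gaussian data (Theorem 4.4), and a mean-square version preserves the trained checkpoint bit for bit (Proposition 4.5). Theorem 4.7 gives an efficient attack at the optimal cost, and Proposition 4.9 shows that efficient black-box attacks cannot in general go beyond chance level. Theorem 5.1 treats linearized attention without any distributional assumption.

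## 2 RELATED WORK

Ghorbani et al. (2019) show that influence rankings are fragile under perturbation of the test point, and Yadav et al. (2024) manipulate them by altering the model. Wang et al. (2025), Do et al. (2025), Gao et al. (2026), and Keating et al. (2026) inflate scores through the contributed data. These attacks concern particular scores or families of scores. The malleability bounds of Anonymous (2027) concern kernel ridge coefficients, with a lower bound under a sign condition on the labels. On the defensive side, Li et al. (2025) derive certified intervals for attributions. None of these works identifies the best robustness available to an arbitrary method.

That concentration of measure produces adversarial examples and poisoning attacks against arbitrary learners is known from Fawzi et al. (2018) and Mahloujifar et al. (2019). Etesami et al. (2020) and Beigi et al. (2025) make such arguments algorithmic, reaching an event of probability $p$ in time polynomial in $1/p$. A prescribed ranking has probability $1/n!$. At that level, concentration in the maximum metric gives only a radius of order $\sqrt{n\log n/d}$ on the sphere, which is vacuous for $n>d$.

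The factor $n$ is removed here using the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). The other ingredients are a replacement argument in the style of McDiarmid (1980) and a pruning step familiar from expander graphs. The efficient attack is an algorithmic relative of needle decomposition (Lovász & Simonovits, 1993). Projecting Brownian increments to control a test function is an idea used by Eldan et al. (2022). Rotations that preserve sufficient statistics appear in the data-masking work of Ting et al. (2008).

## 3 METHODOLOGY

**Problem setup.** Let $(\Omega,\mathrm{dist})$ be a complete separable metric space, such as images under $\ell_2$ or $\ell_\infty$, or strings under edit distance. Fix $n\ge2$ and labels $y_1,\dots,y_n$. A *clean sample* $X=(x_1,\dots,x_n)$ has independent entries $x_i\sim\mu_i$, where $\mu_i$ depends only on $y_i$. Write $\mu_S=\bigotimes_{i\in S}\mu_i$. Let $\Gamma$ be the group of label-preserving permutations of $[n]$, and put $(X\circ\pi)_i=x_{\pi(i)}$.

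**Definition 3.1 (Attribution Method).** An attribution method is a Borel map $I:\Omega^n\to\mathbb R^n$ such that $I_i(X\circ\pi)=I_{\pi(i)}(X)$ for all $\pi\in\Gamma$.

The map includes the training algorithm and the test set. The only requirement is that scores do not depend on the order in which examples are stored. This covers leave-one-out retraining, NTK influence at any width (Zhang & Zhang, 2022), Shapley values, and the expected score of any randomized estimator run on shuffled data.

**Definition 3.2 (Targets and Forgeries).** A dataset is *sorted* if $I_i\ge I_j$ whenever $i<j$ and $y_i=y_j$. A *target* is a Borel map $\pi:\Omega^n\to\Gamma$, called *fixed* if it is constant. A *forgery* is a random dataset $X'$ coupled with $X$ and carrying the same labels.

- It *realizes* $\pi$ if $X'\circ\pi(X)$ is almost surely sorted.
- It is *undetectable* if every $\Gamma$-invariant statistic has the same law on $X'$ as on $X$.
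- Its *displacement* is $\max_i\mathrm{dist}(x_i,x_i')$.

No test on the unordered labeled dataset can distinguish an undetectable forgery from clean data. Orders are prescribed within classes because a method may simply rank by label. With one class the whole ranking is prescribed. That case includes regression, with the response regarded as part of $x_i$.

**Definition 3.3 (Separation Distance; Gromov, 1999).** For $0<a\le1$,
$$\mathrm{Sep}(a)=\max_i\ \sup\{\mathrm{dist}(F,F'):\ \mu_i(F)\ge a,\ \mu_i(F')\ge a\},$$
where $F,F'$ range over Borel sets and $\mathrm{dist}(F,F')$ is the infimum of the distances between their points.

Two of the results use the following generative model, as in Fawzi et al. (2018). The main theorem does not.

**Assumption 3.4 (Gaussian Latents).** $x_i=\Psi_{y_i}(z_i)$, where the $z_i\sim\mathcal N(0,\mathbf I_q)$ are independent and each $\Psi_y:\mathbb R^q\to\Omega$ is $L$-Lipschitz.

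## 4 THEORETICAL ANALYSIS

The argument runs along the following chain:

symmetry → sorted samples have bounded marginals → short random lists contain a sorted sample → small balls contain one → any ranking can be forged.

Throughout, $0<\eta<1/2$, $c>0$ is a small absolute constant, and
$$a_n=\frac{c\,\eta}{n\log n\,\log(4/\eta)}.$$

**Theorem 4.1 (Law of Influence Malleability).**

(i) *For every attribution method and every target, some undetectable forgery realizes the target and has displacement at most $2\,\mathrm{Sep}(a_n)$ with probability at least $1-2\eta$. For a fixed target, displacement at most $\mathrm{Sep}(a_n)$ is achieved with probability at least $1-\eta$.*

(ii) *Conversely, suppose there is one class, $0<t\le n$, and $0\le r<\mathrm{Sep}(t/n)$. There are a method and a target such that every undetectable forgery realizing the target has displacement greater than $r$ with probability at least $1-2e^{-t}$. Without undetectability the same holds with $r/2$.*

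The optimal robustness radius thus lies between $\mathrm{Sep}(O(1/n))$ and $2\,\mathrm{Sep}(\Omega(1/(n\log n)))$. The target may reverse the original ranking. With one class and no ties, this makes the Spearman correlation exactly $-1$.

Part (i) follows from a statement in which learning plays no role. Call $U$ a *rearranged sample* if $U=X\circ\sigma$, where $X$ is clean and $\sigma\in\Gamma$ may depend on $X$ arbitrarily.

**Theorem 4.2 (Transport of Rearranged Samples).** *The law of any rearranged sample $U$ can be coupled with that of a clean sample $X$ so that*
$$\Pr\Big[\max_i\mathrm{dist}(u_i,x_i)>\mathrm{Sep}(a_n)\Big]\le\eta.$$

Full proofs are in Appendix B.

**Corollary 4.3 (High-Dimensional Data).** *For constant $\eta$, every ranking of every method can be forged undetectably with displacement*

- *$O(\sqrt{\log n/d})$ for uniform data on the unit sphere in $\mathbb R^d$;*
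- *$O(\sqrt{\|\boldsymbol\Sigma\|_2\log n})$ for Gaussian classes with covariance $\boldsymbol\Sigma$;*
- *$O(\sqrt{d\log n})$ substitutions for strings of $d$ independent tokens.*

**Theorem 4.4 (Sharp Gaussian Constant).** *Let there be one class with law $\mathcal N(0,\mathbf I_d)$, and let $n\to\infty$ with $d/\log n\to\infty$. Every fixed target of every method can be realized undetectably with displacement at most $(2+o(1))\sqrt{2\log n}$, with probability tending to one. For each $\varepsilon>0$, some method and fixed target force every undetectable forgery realizing the target to have displacement at least $(2-\varepsilon)\sqrt{2\log n}$, with probability tending to one.*

An undetectable forgery preserves the law of the trained model. If displacement is measured in mean square, the model itself can be preserved.

**Proposition 4.5 (Identical Checkpoint).** *Under Assumption 3.4, let $\Theta$ be a $\Gamma$-invariant statistic with at most $2^b$ values, such as a $b$-bit checkpoint. Every target is realized by an undetectable forgery with $\Theta(X')=\Theta(X)$ and*
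$$\frac1n\sum_i\mathbb E\,\mathrm{dist}(x_i,x_i')^2\le8L^2\Big(\log n+\frac bn\Big).$$

For isotropic Gaussian data with $\mathbb E\|x\|^2=1$, one has $L^2=1/d$. The bound then vanishes when $\log n=o(d)$ and $b=o(nd)$.

### 4.1 A Polynomial-Time Attack

The forgeries above are existential. Destroying the agreement between the old and new scores can be done efficiently. One can randomize $m$ *linear* statistics of a Gaussian vector by resampling $m$ coordinates, at mean squared cost $2m$. The next lemma achieves mean-independence at the same cost for arbitrary statistics. Running times count real-arithmetic operations and Gaussian draws.

**Lemma 4.6 (Nonlinear Resampling).** *Let $Z\sim\mathcal N(0,\mathbf I_D)$. Let $T:\mathbb R^D\to\mathbb R^m$ be a black box, possibly using fresh randomness on each call, with $\mathbb E\,T_j(Z)^4\le3$ for all $j$. For $\varepsilon,v\in(0,1/2]$, an algorithm making $O(D\log(1/v)/(v\varepsilon^4))$ calls and $\mathrm{poly}(D,m,1/v,1/\varepsilon)$ further operations maps $Z$ to $Z'\sim\mathcal N(0,\mathbf I_D)$ with*
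$$\mathbb E\|Z'-Z\|^2\le2m+2vD,\qquad \max_j\big\|\mathbb E[T_j(Z')\mid Z]-\mathbb E\,T_j(Z)\big\|_{L^2}\le\varepsilon.$$

**Theorem 4.7 (Efficient Erasure at the Optimal Cost).** *Under Assumption 3.4, let a possibly randomized audit $T$ return $k$ numbers per example, each with fourth moment at most $3$ on clean data. Let $\varepsilon\in(0,1/2]$. An attacker who knows the generators and the latents can compute, in polynomial time with $O(nq^2\varepsilon^{-5}\log(q/\varepsilon))$ calls to $T$, a dataset $X'$ with exactly the law of $X$ such that*
$$\max_j\big\|\mathbb E[T_j(X')\mid X]-\mathbb E\,T_j(X)\big\|_{L^2}\le\varepsilon \tag{1}$$
*and*
$$\frac1n\sum_i\mathbb E\,\mathrm{dist}(x_i,x_i')^2\le2(k+\varepsilon)L^2. \tag{2}$$
*The constant $2$ is optimal. For $x_i\sim\mathcal N(0,\boldsymbol\Sigma)$ and $L^2=\|\boldsymbol\Sigma\|_2$, there is an audit with $k=1$ such that every $X'$ with the law of $X$ that satisfies (1) costs at least $2(1-\varepsilon)L^2$.*

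The three metrics of Anonymous (2027) are covered at once with $k=3$.

**Corollary 4.8 (All Metrics Fall to Chance).** *In the setting of Theorem 4.7, suppose there is one class and the scores of an attribution method are almost surely distinct and nonzero. Let $\mathcal H$ be the set of the $\tau n$ highest-scoring examples, and suppose their scores are positive. At mean squared cost $(6+2\varepsilon)L^2$ per example, the attack achieves the following.*

- *The expected Spearman correlation is within $\varepsilon$ of $0$.*
- *The expected fraction of $\mathcal H$ remaining in the top set is within $\varepsilon/\sqrt\tau$ of $\tau$.*
- *The expected flip rate, that is, the fraction of $\mathcal H$ whose scores change sign, is within $\varepsilon/\sqrt\tau$ of $\Pr[I_1<0]$.*

These are the values obtained by comparing two unrelated datasets. A general black-box attack cannot efficiently do better.

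**Proposition 4.9 (Chance Is the Black-Box Limit).** *Let $x_i\sim\mathcal N(0,\mathbf I_d)$ with $d\ge48\log n$. There is a randomly chosen attribution method with unbiased $\pm1$ scores for which the following holds. Let $\mathcal H$ be any set of $\tau n$ examples chosen from $X$ and its scores, let $\beta>0$, and let an attacker make $Q$ calls to the method. With probability at least $1-2/n$, either $\sum_i\|x_i'-x_i\|^2>\beta nd$, or the flip rate on $\mathcal H$ is at most*
$$\frac12+\frac{32\beta}{\tau}+\sqrt{\frac{\log(n(Q+1))}{2\tau n}}.$$

For constant $\tau$ and $\beta=o(1)$, beating chance by a constant therefore takes $e^{\Omega(n)}$ calls. Proofs are in Appendix C.

## 5 APPLICATION TO LINEARIZED ATTENTION

Linearized attention has a symmetry that permits an explicit attack. Let $\mathbf X\in\mathbb R^{n\times d}$ be any matrix with unit rows, let $\mathbf y\in\mathbb R^n$, and put $\mathbf G=\mathbf X\mathbf X^\top$ and $\mathbf M=\mathbf X^\top\mathbf X$. For a polynomial $p$ that is nonnegative on $[0,\infty)$, consider the kernel $\mathbf x^\top p(\mathbf M)\mathbf x'$, with matrix $\mathbf K=\mathbf Gp(\mathbf G)$. This family includes the kernels $\mathbf G^3$, $\mathbf G^3+\tau_0\mathbf G$, and $c_{\rm I}\mathbf G$ of Anonymous (2027).

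For a ridge $\lambda>0$ and a unit test vector $\mathbf x$, put
$$\mathbf R=(\mathbf K+\lambda\mathbf I)^{-1},\qquad\boldsymbol\alpha=\mathbf R\mathbf y,\qquad\mathbf w=\mathbf R\mathbf Xp(\mathbf M)\mathbf x.$$
The prediction is $f(\mathbf x)=\mathbf w^\top\mathbf y$. Removing example $i$ with the kernel held fixed lowers it by $\Delta_i=w_i\alpha_i/R_{ii}$ (Zhang & Zhang, 2022). Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathrm{span}\{\mathbf y,\boldsymbol\alpha\}$, and set $D=n\|\mathbf w\|^2$ and $D_0=n\|\boldsymbol\Pi\mathbf w\|^2$.

**Theorem 5.1 (Same Model, Reversed Influence).** *Suppose $D>D_0$. Let $\mathbf u$ be the unit vector along $(\mathbf I-\boldsymbol\Pi)\mathbf w$, and let $\mathbf X'=(\mathbf I-2\mathbf u\mathbf u^\top)\mathbf X$.*

(i) *The predictors trained on $(\mathbf X',\mathbf y)$ and $(\mathbf X,\mathbf y)$ agree at every input. The squared loss of trainable multi-head linear attention over the dataset is the same function of the weights for both, so full-batch training produces identical iterates.*

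(ii) *$\frac1n\|\mathbf X'-\mathbf X\|_F^2\le4(1+\sqrt{D_0})^2/(D-D_0)$.*

(iii) *For $t>0$, among the examples with $\Delta_i\ne0$ and $w_i^2\ge t\|\mathbf w\|^2/n$, the sign of $\Delta_i$ is reversed for all but at most $4nD_0/(tD)$.*

The proof is in Appendix D. As $\mathbf x$ ranges over the rows of $\mathbf X$, the average of $D_0$ is at most $2$. The average of $D$ is the effective dimension $d_\lambda=\|\mathbf R\mathbf K\|_F^2$. At a test point with $D\asymp d_\lambda$ and $D_0=O(1)$, a root-mean-square perturbation of $O(d_\lambda^{-1/2})$ therefore leaves only $O(n/(td_\lambda))$ exceptions in (iii).

The influence on the test loss is $-e\Delta_i+\Delta_i^2/2$, where $e$ is the test residual. It reverses together with $\Delta_i$ whenever $|\Delta_i|<2|e|$ on both datasets.

## 6 DISCUSSION

**The relevant spectral quantity.** For $\mathcal N(0,\boldsymbol\Sigma)$, the squared budget needed to erase the most robust audit is $2\|\boldsymbol\Sigma\|_2/\mathrm{tr}\,\boldsymbol\Sigma$, relative to the mean squared norm of an example. It is governed by the top of the spectrum, and it is smallest for perfectly conditioned data. This is compatible with architectures differing under one particular attack, as measured by Anonymous (2027). Such differences do not establish that the less malleable architecture is secure.

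**Limits on certification.** By Theorem 4.1, a correct certificate that a strict within-class ranking is stable at radius $2\,\mathrm{Sep}(a_n)$ can be issued with probability at most $2\eta$. Screening for anomalous data does not help, because the forgeries are distributed as clean data. Beyond that radius, protection needs information from outside the dataset, such as trusted copies of the original examples.

## 7 LIMITATIONS

The attacker perturbs every example and, in Section 4, knows the data distribution. An attacker who owns only a fixed subset can apply Theorem 4.1 with the other examples held constant, which controls only the order within that subset. The two sides of Theorem 4.1 differ by a factor two in the radius and a logarithm in the mass.

No experiments are reported, and separation distances of natural datasets are not estimated. They may be large, for instance because brightness varies widely within a class. The labels in Section 3 may then be refined by any finite partition, and the theorem applies within its cells. Theorem 5.1 does not cover a nonlinear head, and its perturbed rows are not renormalized.

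## 8 CONCLUSION

The robustness available to any data attribution method is set by the separation distance of the data. On concentrated high-dimensional data, every ranking can be forged undetectably by small perturbations. Given Gaussian latents, agreement with the original scores can be erased in polynomial time. Both conclusions hold at every width and for every architecture, inside the kernel regime as well as outside it.

# SUPPLEMENTARY MATERIAL

**Notation.** $F^r=\{x:\mathrm{dist}(x,F)\le r\}$, with $\emptyset^r=\emptyset$. The space $\Omega^n$ carries the maximum metric. The marginal of a measure $\nu$ on the coordinates $S$ is $\nu_S$.

## A RESULTS USED

The proofs use the inequalities of Hoeffding and McDiarmid, the gluing of couplings, and the following three theorems.

**Spread lemma** (Frankston et al., 2021). There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and let $A$ be a random subset of a finite set $V$ with $|A|\le n$ and $\Pr[S\subseteq A]\le\kappa^{-|S|}$ for all $S\subseteq V$. Keep each element of $V$ independently with probability $p\ge C_0\log n/\kappa$. Then, with probability at least $1/2$, the kept set contains a set in the support of $A$.

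**Strassen's theorem** (Strassen, 1965). Let $\nu,\mu$ be probability measures on a complete separable metric space. If $\nu(B)\le\mu(B^r)+\eta$ for every closed $B$, then they have a coupling in which the distance exceeds $r$ with probability at most $\eta$.

**Talagrand's inequality** (Talagrand, 1996). For the standard Gaussian measure $\gamma$ and every $\nu$, $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

## B PROOFS OF THE LAW OF MALLEABILITY

### B.1 Random Lists

Call a probability measure $\nu$ on $\Omega^n$ *$K$-bounded* if $\nu_S\le K^{|S|}\mu_S$ for all $S\subseteq[n]$.

**Lemma B.1.** *The law of a rearranged sample is $n$-bounded.*

*Proof.* If $(X\circ\sigma)_S\in A$, then $(x_{\iota(i)})_{i\in S}\in A$ for some label-preserving injection $\iota:S\to[n]$. There are at most $n^{|S|}$ such injections. For each one the event has probability $\mu_S(A)$. □

**Lemma B.2.** *Let $\nu$ be $K$-bounded, with $K\ge1$, and concentrated on a compact set $B$. Put $t=\lceil\log_2(4/\eta)\rceil$ and $N=3C_0Kt\log n$. There are independent random finite sets $L_1,\dots,L_n\subseteq\Omega$ such that*
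$$\Pr[L_i\cap F\ne\emptyset]\le N\mu_i(F)\quad\text{for all Borel }F,\qquad\Pr\Big[B\cap\prod_iL_i\ne\emptyset\Big]\ge1-\frac\eta2.$$

*Proof.* Choose a density $f=d\nu/d\mu_{[n]}$ with $0\le f\le K^n$ and $f=0$ outside $B$. For a large integer $M$, draw independent points $z_{i,j}\sim\mu_i$ for $(i,j)\in[n]\times[M]$. For $S\subseteq[n]$ and $j_S\in[M]^S$, let $\bar f(j_S)$ be the average of $f(z_{1,j_1},\dots,z_{n,j_n})$ over the indices outside $S$.

Condition on the points indexed by $j_S$. The mean of $\bar f(j_S)$ is then the density of $\nu_S$ at those points. It is almost surely at most $K^{|S|}$, and it equals $1$ for $S=\emptyset$. Changing one other point changes $\bar f(j_S)$ by at most $K^n/M$. By McDiarmid's inequality, a deviation of at least $1/2$ has probability at most $2\exp(-M/(2nK^{2n}))$.

There are $(M+1)^n$ pairs $(S,j_S)$. Hence, for large $M$, with probability at least $1-\eta/4$,
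$$\bar f(\emptyset)\ge\tfrac12,\qquad\bar f(j_S)\le K^{|S|}+\tfrac12\quad\text{for all }S,j_S.$$

On this event, choose $j\in[M]^n$ with probability proportional to $f(z_{1,j_1},\dots,z_{n,j_n})$, and put $A=\{(i,j_i):i\in[n]\}$. For $S\neq\emptyset$, the probability that $j$ has a specified restriction $j_S$ is
$$M^{-|S|}\,\frac{\bar f(j_S)}{\bar f(\emptyset)}\le\Big(\frac{3K}M\Big)^{|S|}.$$
A set with two elements in one row is never contained in $A$. So the spread lemma applies with $\kappa=M/(3K)$.

Take $M\ge N$ and keep each index independently with probability $N/M=t\,C_0\log n/\kappa$. This dominates the union of $t$ independent trials of the spread lemma. The kept indices therefore contain a set in the support of $A$ except with probability $2^{-t}\le\eta/4$. Such a set indexes a point where $f>0$, which lies in $B$.

Let $L_i$ consist of the kept points of row $i$. These sets are independent, and a union bound gives $\Pr[L_i\cap F\neq\emptyset]\le N\mu_i(F)$. □

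### B.2 From Lists to Balls

**Lemma B.3.** *Let $0<a<1/2$, $r=\mathrm{Sep}(a)$, and let $\mu$ be one of the class laws. There is a Borel set $F_0$ with $\mu(F_0)\le a$ such that every Borel $F$ disjoint from $F_0$ satisfies*
$$\mu(F^r)\ge\min\Big\{1-a,\ \frac{\mu(F)}{4a}\Big\}.$$

*Proof.* Suppose $\mu(F)\ge a$. By the definition of $\mathrm{Sep}$, each set $\{x:\mathrm{dist}(x,F)\ge r+1/j\}$ has measure less than $a$. Letting $j\to\infty$ gives
$$\mu(F)\ge a\ \Longrightarrow\ \mu(F^r)\ge1-a. \tag{3}$$

Call $F$ *poor* if $\mu(F)\le a$ and $\mu(F^r)\le\mu(F)/(4a)$. If $F$ is the union of two disjoint poor sets, then $\mu(F^r)\le\mu(F)/(4a)\le1/2$. By (3), $\mu(F)<a$, so $F$ is again poor.

Choose disjoint poor sets $F_1,F_2,\dots$ successively. At each step take one whose measure is at least half the supremum over poor sets disjoint from those already chosen. All finite unions are poor, so $F_0=\bigcup_{j\ge1}F_j$ has measure at most $a$, and $\mu(F_j)\to0$. Thus every poor set disjoint from $F_0$ is null.

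Now let $F$ be disjoint from $F_0$. The claim is trivial if $\mu(F)=0$. If $0<\mu(F)\le a$, it holds because $F$ is not poor. If $\mu(F)>a$, it follows from (3). □

### B.3 Proof of Theorem 4.2

Let $\nu$ be the law of $U$, and put $a=a_n$, $r=\mathrm{Sep}(a)$, and $K=2n/\eta$. Choose $c$ so small that $na\le\eta/2$ and that the number $N$ in Lemma B.2 is at most $1/(4a)$. By Strassen's theorem, it suffices to show that every closed $B$ with $\nu(B)>\eta$ satisfies $\mu_{[n]}(B^r)\ge1-\eta$.

*Restriction.* Apply Lemma B.3 to each class. The entries of $U$ are those of a clean sample, permuted within classes. Hence some entry lies in the exceptional set of its class with probability at most $na\le\eta/2$. By inner regularity, there is a compact $B'\subseteq B$ with $\nu(B')\ge\eta/2$ whose points avoid the exceptional sets in every coordinate. By Lemma B.1, $\nu(\cdot\mid B')$ is $K$-bounded.

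*Lists.* Take the lists of Lemma B.2 for $\nu(\cdot\mid B')$. Independently replace each list by the empty set with probability $a$. The resulting independent lists satisfy
$$\Pr[L_i\cap F\ne\emptyset]\le\min\Big\{1-a,\frac{\mu_i(F)}{4a}\Big\},\qquad\Pr\Big[B'\cap\prod_iL_i\ne\emptyset\Big]\ge1-\eta. \tag{4}$$

*Replacement.* Draw an independent clean sample $X$. For $i=1,\dots,n$ in turn, replace $L_i$ by the closed ball of radius $r$ around $x_i$. At step $i$, condition on the closed sets $S_j$ currently occupying the positions $j\ne i$. The product meets $B'$ exactly when its $i$-th factor meets
$$F=\{b_i:\ b\in B',\ b_j\in S_j\text{ for all }j\ne i\}.$$
This set is compact, avoids the exceptional set of its class, and is independent of $(L_i,x_i)$. The ball meets it with probability $\mu_i(F^r)$. By Lemma B.3 and (4), this is at least the probability that $L_i$ meets it. All events involved are Borel because $B'$ is compact.

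No step lowers the probability of meeting $B'$. After $n$ steps, the product of the balls meets $B'$ with probability at least $1-\eta$. Hence $\mu_{[n]}(B^r)\ge1-\eta$. □

### B.4 Proof of Theorem 4.1

(i) By Definition 3.1, every dataset $X$ has some $\sigma\in\Gamma$ for which $X\circ\sigma$ is sorted. Let $\sigma(X)$ be the first such permutation in a fixed enumeration. For a clean sample $\tilde X$, the rearranged sample $\tilde U=\tilde X\circ\sigma(\tilde X)$ is always sorted.

The dataset $U=X\circ\pi(X)$ is also a rearranged sample. Apply Theorem 4.2 to $U$ and to $\tilde U$, and glue the two couplings along their clean marginals. Gluing further with the joint law of $(X,U)$ gives a triple $(X,U,\tilde U)$ such that
$$\max_i\mathrm{dist}(u_i,\tilde u_i)\le2\,\mathrm{Sep}(a_n)$$
with probability at least $1-2\eta$.

Put $X'=\tilde U\circ\pi(X)^{-1}$. Then $X'\circ\pi(X)=\tilde U$ is sorted, and the displacement of $X'$ is the maximum above. Every $\Gamma$-invariant statistic takes the same value on $X'$ as on $\tilde U$, so it has its clean law. If $\pi$ is fixed, then $U$ is itself clean, and one application of Theorem 4.2 suffices.

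(ii) Choose $F,F'$ of measure at least $t/n$ with $\mathrm{dist}(F,F')>r$, and define $I_i(X)=-\mathrm{dist}(x_i,F)$. Let the target put an example $x_i\in F'$ first whenever one exists. A clean sample misses each of the two sets with probability at most $e^{-t}$.

If $X'$ is undetectable, then with probability at least $1-2e^{-t}$, $X$ meets $F'$ and $X'$ meets $F$. The top-ranked point $x_i'$ is then at distance zero from $F$, so it has moved by more than $r$.

For an arbitrary forgery, suppose instead that $X$ contains both $x_i\in F'$ and some $x_j\in F$. If the displacement is $\delta$, then
$$r-\delta<\mathrm{dist}(x_i',F)\le\mathrm{dist}(x_j',F)\le\delta,$$
so $\delta>r/2$. □

### B.5 Proofs of Corollary 4.3 and Theorem 4.4

Suppose every $1$-Lipschitz function $\phi$ satisfies $\Pr[\phi-\mathbb E\phi\ge t]\le e^{-t^2/(2L^2)}$. Applying this to $\phi=\pm\mathrm{dist}(\cdot,F)$ gives
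$$\mathrm{Sep}(a)\le2L\sqrt{2\log(1/a)}. \tag{5}$$
In the three cases of Corollary 4.3, the hypothesis holds with $L^2=1/(d-1)$, $\|\boldsymbol\Sigma\|_2$, and $d/4$, respectively (Ledoux, 2001). This proves the corollary. Taking $L=1$ and $\eta=1/\log n$ gives the upper bound in Theorem 4.4.

For the lower bound, fix $0<\delta<1/3$, and put $m=\lfloor n^{1-2\delta}\rfloor$ and $b=\sqrt{2(1-\delta)\log n}$. Since $d/\log n\to\infty$, there are unit vectors $v_1,\dots,v_m$ whose pairwise inner products are uniformly $o(1)$; random vectors suffice. Define the disjoint sets
$$F_k=\{x:\ \langle x,v_k\rangle\ge b>\langle x,v_j\rangle\text{ for all }j\ne k\}.$$
Gaussian tail estimates give
$$\Pr[\langle x,v_k\rangle\ge b]=n^{-1+\delta+o(1)},\qquad\Pr[\langle x,v_j+v_k\rangle\ge2b]\le n^{-2+2\delta+o(1)}.$$
A union bound over $j$ shows that each $F_k$ has measure at least $n^{-1+\delta+o(1)}$. Thus a clean sample, and hence an undetectable forgery, meets every $F_k$ with probability tending to one.

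Give score $1/k$ to the example that maximizes $\langle\cdot,v_k\rangle$ among those in $F_k$, and score $0$ to all remaining examples. The maximizers are almost surely unique. With probability tending to one, an undetectable forgery realizing the identity target has $x_k'\in F_k$, and so $\langle x_k',v_k\rangle\ge b$, for all $k\le m$.

The variables $\langle x_k,v_k\rangle$ are independent standard Gaussians. With probability tending to one, their minimum over $k\le m$ is below $-\sqrt{2(1-3\delta)\log n}$. The displacement is then at least
$$\big(\sqrt{1-\delta}+\sqrt{1-3\delta}\big)\sqrt{2\log n}.$$
Taking $\delta$ small finishes the proof. □

### B.6 Proof of Proposition 4.5

Let $Z$ be the latent sample and let $\sigma$ be as in B.4. Fix a value $\theta$ with $p_\theta=\Pr[\Theta(X)=\theta]>0$. Given $\Theta(X)=\theta$, both $Z\circ\pi(X)$ and $Z\circ\sigma(X)$ have density at most $n!/p_\theta$ with respect to the standard Gaussian measure, by a union bound over $\Gamma$. Talagrand's inequality and the triangle inequality give a coupling of these two conditional laws with mean squared distance at most $8\log(n!/p_\theta)$.

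Given $Z$, draw a partner $\tilde Z$ of $Z\circ\pi(X)$ from the coupling for $\theta=\Theta(X)$. Generate $X'$ from the latents $\tilde Z\circ\pi(X)^{-1}$. As in B.4, $X'$ is undetectable and realizes $\pi$. Also $\Theta(X')=\theta$, since $\Theta$ is $\Gamma$-invariant. Finally,
$$\sum_i\mathbb E\,\mathrm{dist}(x_i,x_i')^2\le8L^2\sum_\theta p_\theta\log\frac{n!}{p_\theta}\le8L^2(n\log n+b).\qquad\square$$

## C PROOFS FOR THE EFFICIENT ATTACK

### C.1 Proof of Lemma 4.6

**Algorithm.** Put
$$N=\Big\lceil\frac8{v\varepsilon^2}\Big\rceil,\qquad M=\Big\lceil\frac{12D\log(1/v)}{\varepsilon^2}\Big\rceil,\qquad h=\frac{1-v}N,\qquad s_k=1-kh.$$
Write $Z=\xi_1+\dots+\xi_N+\xi_*$, where the summands are independent, $\xi_k\sim\mathcal N(0,h\mathbf I)$, and $\xi_*\sim\mathcal N(0,v\mathbf I)$. They are obtained by sampling their Gaussian conditional law given the sum $Z$. Let $\zeta_1,\dots,\zeta_N,\zeta_*$ be independent copies.

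Start from $W_0=0$. At step $k$, draw fresh standard Gaussian vectors $V_1,\dots,V_M$ and compute, for each $j\le m$,
$$\hat g_{k,j}=\frac1{M\sqrt{s_{k-1}}}\sum_{l=1}^MT_j\big(W_{k-1}+\sqrt{s_{k-1}}\,V_l\big)V_l.$$
Let $P_k$ be the orthogonal projector onto the span of these $m$ vectors, and set
$$\delta_k=(\mathbf I-P_k)\xi_k+P_k\zeta_k,\qquad W_k=W_{k-1}+\delta_k.$$
Output $Z'=W_N+\zeta_*$. The number of calls is $NM$.

**Law and cost.** Let $\mathcal F_{k-1}$ be generated by $\xi_l,\zeta_l$ for $l<k$ and by the sampling and calls of steps $1,\dots,k$. Then $P_k$ is $\mathcal F_{k-1}$-measurable, while $(\xi_k,\zeta_k)$ is independent of $\mathcal F_{k-1}$. Hence $\delta_k\sim\mathcal N(0,h\mathbf I)$ given $\mathcal F_{k-1}$. It follows that $W_k\sim\mathcal N(0,kh\mathbf I)$ and $Z'\sim\mathcal N(0,\mathbf I)$.

The summands in $Z'-Z=\sum_kP_k(\zeta_k-\xi_k)+(\zeta_*-\xi_*)$ are orthogonal in $L^2$. Therefore
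$$\mathbb E\|Z'-Z\|^2\le2hNm+2vD\le2m+2vD.$$

**Decomposition.** Fix $j$. Let $t(z)$ be the mean of $T_j(z)$ over the randomness of the call. Put $u_k(w)=\mathbb E\,t(w+\sqrt{s_k}\,V)$ for standard Gaussian $V$, and $g_k=\nabla u_{k-1}(W_{k-1})$. The process $u_k(W_k)$ is a martingale starting at $\mathbb E\,T_j(Z)$. Differentiating the Gaussian density gives
$$\mathbb E[\hat g_{k,j}\mid W_{k-1}]=g_k,\qquad\mathbb E[u_k(W_k)\delta_k\mid\mathcal F_{k-1}]=hg_k. \tag{6}$$
Let $R_k=u_k(W_k)-u_{k-1}(W_{k-1})-\langle g_k,\delta_k\rangle$. Then
$$u_N(W_N)-\mathbb E\,T_j(Z)=\sum_k\langle P_kg_k,\zeta_k\rangle+\sum_k\langle(\mathbf I-P_k)g_k,\xi_k\rangle+\sum_kR_k. \tag{7}$$
Since $\zeta_*$ is fresh, $\mathbb E[T_j(Z')\mid Z]=\mathbb E[u_N(W_N)\mid Z]$. The first sum in (7) has conditional mean zero given $Z$, because $\zeta_k$ is independent of $(Z,\mathcal F_{k-1})$. It remains to bound the other two sums by $\varepsilon/2$ in $L^2$. Both are sums of martingale differences.

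**Estimation error.** Since $P_k$ fixes $\hat g_{k,j}$, one has $\|(\mathbf I-P_k)g_k\|\le\|g_k-\hat g_{k,j}\|$. Each query point is marginally standard Gaussian. By (6) and Cauchy–Schwarz,
$$\mathbb E\|g_k-\hat g_{k,j}\|^2\le\frac{\sqrt{3\,\mathbb E\|V\|^4}}{Ms_{k-1}}\le\frac{3D}{Ms_{k-1}}.$$
The second sum in (7) thus has second moment at most
$$\frac{3D}M\sum_k\frac h{s_{k-1}}\le\frac{3D\log(1/v)}M\le\frac{\varepsilon^2}4.$$

**Discretization error.** Let $c_p$ be the squared $L^2$ norm of the degree-$p$ Hermite component of $t$, and put $\varphi(\theta)=\sum_pc_p\theta^p$. Then $\sum_pc_p\le\sqrt3$, and Mehler's formula gives
$$\mathbb E\,u_k(W_k)^2=\varphi(kh),\qquad\mathbb E\|g_k\|^2=\varphi'((k-1)h).$$
By (6) and the convexity of $\varphi$,
$$\mathbb ER_k^2=\varphi(kh)-\varphi((k-1)h)-h\varphi'((k-1)h)\le h\big[\varphi'(kh)-\varphi'((k-1)h)\big].$$
The sum telescopes. Since $p(1-v)^{p-1}\le1/v$ for all $p$,
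$$\sum_k\mathbb ER_k^2\le h\varphi'(1-v)\le\frac{\sqrt3}{Nv}\le\frac{\varepsilon^2}4.\qquad\square$$

### C.2 Proofs of Theorem 4.7 and Corollary 4.8

Apply Lemma 4.6 to the latents, with $D=nq$, $m=kn$, and $v=\varepsilon/q$, and generate $X'$ from $Z'$. The Lipschitz property gives (2). Since $X$ is a function of $Z$, Jensen's inequality gives (1).

For optimality, let $e$ be a top unit eigenvector of $\boldsymbol\Sigma$ and take $T_i(X)=\langle x_i,e\rangle/L$. This is standard Gaussian, so its fourth moment is $3$. By (1), $\mathbb E[T_i(X)T_i(X')]\le\varepsilon$. Hence
$$\mathbb E\|x_i-x_i'\|^2\ge L^2\,\mathbb E\big(T_i(X)-T_i(X')\big)^2\ge2(1-\varepsilon)L^2.$$

For the corollary, use three statistics per example: the rank $\varrho_i$ standardized to mean zero and variance one, $\mathbf 1[i\in\mathcal H]$, and $\mathbf 1[I_i<0]$. Ranks are uniform by exchangeability, so all three have fourth moment at most $3$, and $\Pr[i\in\mathcal H]=\tau$. For every square-integrable $\psi$, (1) implies
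$$\big|\mathbb E[\psi(X)T_j(X')]-\mathbb E\psi(X)\,\mathbb E\,T_j(X)\big|\le\varepsilon\|\psi(X)\|_{L^2}.$$
Take $\psi=\varrho_i$ for the first statistic and $\psi=\mathbf 1[i\in\mathcal H]/\tau$ for the other two. Averaging over $i$ gives the three claims. □

### C.3 Proof of Proposition 4.9

Let $[x]$ be the rounding of $x$ to $\frac14\mathbb Z^d$, so that $\|x-[x]\|\le\sqrt d/8$. Put $U(X)=\{[x_1],\dots,[x_n]\}$. For every finite set $U$ of grid points and every $u\in U$, draw an independent uniform sign $\omega(U,u)$. Define $I_i(X)=\omega(U(X),[x_i])$.

Since $\Pr[\chi_d^2\le d/2]\le e^{-d/16}$, all pairwise distances in $X$ exceed $\sqrt d$ with probability at least $1-1/n$. Condition on such an $X$, on its scores, and on $\mathcal H$. The balls $B_i$ of radius $3\sqrt d/8$ around the $x_i$ are disjoint. For a finite grid set $U$, let $\Phi(U)$ count the $i\in\mathcal H$ for which $U\cap B_i$ is a single point $u$ and $\omega(U,u)\ne I_i(X)$.

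Treat the output as one more call, and let each call reveal all the signs $\omega(U,\cdot)$ for its set $U$. Note that $\Phi(U(X))=0$. For any other set queried for the first time, $\Phi(U)$ is conditionally a sum of at most $\tau n$ independent fair bits. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
$$\Phi(U(X'))\le\frac{\tau n}2+\sqrt{\frac{\tau n}{2}\log(n(Q+1))}.$$

If $\sum_i\|x_i'-x_i\|^2\le\beta nd$, at most $16\beta n$ examples move farther than $\sqrt d/4$. Discard their indices, and also the indices of the balls in which their roundings land. This discards at most $32\beta n$ indices. Every remaining $i$ satisfies $U(X')\cap B_i=\{[x_i']\}$. The number of flips in $\mathcal H$ is therefore at most $\Phi(U(X'))+32\beta n$. Dividing by $\tau n$ proves the claim. □

## D PROOF OF THEOREM 5.1

The reflection $\mathbf Q=\mathbf I-2\mathbf u\mathbf u^\top$ is symmetric and orthogonal, and it fixes $\mathbf y$ and $\boldsymbol\alpha$.

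(i) One has $\mathbf X'^\top\mathbf X'=\mathbf M$ and $\mathbf X'^\top\mathbf y=\mathbf X^\top\mathbf y$. The predictor
$$f(\mathbf x)=\mathbf x^\top p(\mathbf M)\big(\mathbf Mp(\mathbf M)+\lambda\mathbf I\big)^{-1}\mathbf X^\top\mathbf y$$
depends on nothing else. The output of multi-head linear attention is a linear combination of the terms $\mathbf X\mathbf W_Q^h(\mathbf W_K^h)^\top\mathbf M\mathbf w_V^h$. It therefore equals $\mathbf X\mathbf c$, where $\mathbf c$ depends only on the weights and on $\mathbf M$. Its squared loss $\mathbf c^\top\mathbf M\mathbf c-2\mathbf c^\top\mathbf X^\top\mathbf y+\|\mathbf y\|^2$ is unchanged.

(ii) The vector $\mathbf X^\top\mathbf w=\mathbf Mp(\mathbf M)(\mathbf Mp(\mathbf M)+\lambda\mathbf I)^{-1}\mathbf x$ has norm at most $1$. Since $\|\mathbf X\|_2\le\sqrt n$, also $\|\mathbf X^\top\boldsymbol\Pi\mathbf w\|\le\sqrt{D_0}$. Therefore
$$\frac1n\|\mathbf X'-\mathbf X\|_F^2=\frac{4\|\mathbf X^\top(\mathbf I-\boldsymbol\Pi)\mathbf w\|^2}{n\|(\mathbf I-\boldsymbol\Pi)\mathbf w\|^2}\le\frac{4(1+\sqrt{D_0})^2}{D-D_0}.$$

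(iii) On the new data, $\mathbf R'=\mathbf Q\mathbf R\mathbf Q$ is positive definite, $\boldsymbol\alpha'=\boldsymbol\alpha$, and $\mathbf w'=\mathbf Q\mathbf w=-\mathbf w+2\boldsymbol\Pi\mathbf w$. A nonzero $\Delta_i$ therefore reverses sign unless $4(\boldsymbol\Pi\mathbf w)_i^2\ge w_i^2$. For the examples under consideration, $w_i^2\ge tD/n^2$. Since $\sum_i4(\boldsymbol\Pi\mathbf w)_i^2=4D_0/n$, there are at most $4nD_0/(tD)$ exceptions.

Finally, when $\mathbf x$ is the $j$-th row of $\mathbf X$, one has $\mathbf w=\mathbf R\mathbf K\mathbf e_j$. The averages of $D$ and $D_0$ over $j$ are therefore $\|\mathbf R\mathbf K\|_F^2$ and $\|\boldsymbol\Pi\mathbf R\mathbf K\|_F^2\le2$, as stated in Section 5. □
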